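\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Theorem}

\newcommand{\prop}{\mathcal R}
\newcommand{\ind}[1]{\mathbf 1\left[#1\right]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_1}

\title{On Minimal and Robust Characterizations of Blame Attribution\\ in Multi-Agent Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that blames agents for the poor performance of their team should not reward them for performing worse. With this aim, Triantafyllou, Singla and Radanovic introduced average participation for Multi-Agent Markov Decision Processes (MMDPs) and characterized it by five properties. We strengthen their theorem in three ways. First, both of its monotonicity properties can be replaced by two consequences of just one of them: a weak form of performance monotonicity, and independence of options that are neither used nor useful. The resulting properties are logically independent, and the result extends to other requirements on the total blame, including exact efficiency. Second, the characterization is robust. Any method that satisfies four of the original properties up to an error $\epsilon$, with no symmetry assumption, is within $(2n+3)\epsilon$ of average participation in $L_1$ distance, where $n$ is the number of agents. No bound below $(2n-1)\epsilon$ is possible. Third, we characterize a variant of average participation that is performance-monotonic without any condition on pivotal agents. We also determine exactly which subsets of the original five properties give uniqueness.
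\end{abstract}

\noindent{\em Where all are guilty, no one is.}

\hfill{\em ---Hannah Arendt, On Violence.}

\section{Introduction}

When a team of decision makers falls short of what it could have achieved, holding its members accountable requires a rule for dividing the loss. Such a rule also creates incentives. If an agent can lower its share by harming the team, then blame works against its own purpose.

Triantafyllou, Singla and Radanovic~\cite{tsr} studied this issue in multi-agent Markov decision processes (MMDPs). They called a method \emph{performance-monotonic} if a unilateral change of policy that does not lower the joint return never raises the blame of the agent who makes it. They showed that Shapley value fails this test, and proposed \emph{average participation}, which passes it whenever the set of pivotal agents stays the same. Their main theorem singles out this method by five properties: average efficiency, symmetry, invariance, c-participation monotonicity and relative c-participation monotonicity.

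Performance monotonicity is only a by-product of that theorem. Uniqueness comes from the last two properties, which prescribe how blame must compare across unrelated MMDPs. The theorem also needs all five properties to hold exactly, which cannot be expected when policies are estimated. This leads to our question: {\em Do performance incentives themselves determine how blame is divided, and does uniqueness survive small errors?}

We answer both parts affirmatively. Our contributions are the following.
\begin{itemize}
\item We characterize average participation through performance monotonicity (Theorem~\ref{thm.main}). Relative c-participation monotonicity is dropped, and c-participation monotonicity is replaced by two of its consequences. None of the remaining properties can be omitted. The theorem covers a family of methods that also contains marginal contribution and a fully efficient method.
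\item We show that the division of blame can be recovered from the total blame by an explicit formula, whatever that total is (Theorem~\ref{thm.total}).
\item We characterize a variant of average participation that is performance-monotonic without qualification (Theorem~\ref{thm.full}). It keeps average efficiency whenever no agent is best-responding. No invariant, performance-monotonic method can keep it everywhere.
\item We prove that approximate versions of four of the original properties force a method to be close to average participation (Theorem~\ref{thm.robust}). The bound $(2n+3)\epsilon$ is optimal up to an additive $4\epsilon$.
\end{itemize}
Each of Theorems~\ref{thm.main} and~\ref{thm.robust} implies the main theorem of~\cite{tsr}.

\subsection{Other Related Work}

We know of no characterization of average participation other than the one in~\cite{tsr}. Other work on multi-agent responsibility uses Shapley value~\cite{friedenberg,mu} or actual causality~\cite{tsr22}. Doron-Arad and Mossel~\cite{doron} study the compatibility of efficiency with incentives in a different model of credit.

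In cooperative game theory, the closest result is due to van den Brink~\cite{brink07}. In the spirit of Young's theorem~\cite{young}, he showed that efficiency, symmetry and coalitional monotonicity characterize equal division on the class of all games. The c-participation monotonicity of~\cite{tsr} is coalitional monotonicity restricted to games with the same pivotal players. Our arguments must therefore stay among monotone games with a fixed pivotal set. In Theorem~\ref{thm.main} they must also use only strict unilateral improvements inside one MMDP. Sharing each coalition's worth equally among its members goes back to Deegan and Packel~\cite{deegan}.

Relative c-participation monotonicity is related to fairness~\cite{brink01} and differential marginality~\cite{casajus}, which are known to replace symmetry in characterizations of Shapley value. Hiraki et al.~\cite{hiraki} restrict differential marginality to games with the same active players, and characterize a different rule. These characterizations assume exact axioms.

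Two of our tools have classical origins. Alternating sums over a cube of unilateral changes are a standard way to study budget balance in mechanism design~\cite{walker,mishra}, and Lemma~\ref{lem.identity} is an identity of this kind. Removing a bounded error by passing to a large scale is the idea behind Hyers' stability theorem~\cite{hyers}.

\section{Formal Setting}

We use the model of~\cite{tsr}. This section recalls it and adds the properties needed for our results.

\subsection{Preliminaries}

Fix a set of agents $N=\{1,\dots,n\}$ with $n\ge2$. An MMDP $M$ consists of a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a common reward function, a transition kernel, a discount factor $\gamma\in[0,1)$ and an initial distribution $\sigma$. Throughout, $M$ ranges over all such MMDPs. A joint policy $\pi=(\pi_1,\dots,\pi_n)$ consists of stationary policies that randomize independently, and $J(\pi)$ is its expected discounted return. We call $(M,\pi)$ an \emph{instance}. We write $S\cup i$ and $S\setminus i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

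For $S\subseteq N$, let $V_S$ be the optimal value function of the MDP that $S$ faces when the other agents follow $\pi$. It is attained by a deterministic stationary policy, which the members of $S$ can execute independently. Thus $V_\emptyset$ is the value function of $\pi$, and $V_S\le V_{S'}$ at every state when $S\subseteq S'$.

\subsection{Blame Attribution}

The \emph{marginal inefficiency} of $S$ is
\[
\Delta_S=\max_{\pi'_S}J(\pi'_S,\pi_{-S})-J(\pi)=\sum_s\sigma(s)\big(V_S(s)-V_\emptyset(s)\big).
\]
We put $\Delta=\Delta_N$ and $\Delta_i=\Delta_{\{i\}}$. If $\pi$ and $\pi'$ differ only in the policy of agent $i$, their marginal inefficiencies satisfy
\begin{equation}\label{eq.shift}
\Delta_S-\Delta'_S=J(\pi')-J(\pi)\qquad\text{for all }S\ni i.
\end{equation}

Agent $i$ is \emph{pivotal} if $\Delta_{S\cup i}\neq\Delta_S$ for some $S$. The set of pivotal agents is denoted by $C$. We have $\Delta_S=\Delta_{S\cap C}$, and $C\ne\emptyset$ if and only if $\Delta>0$. Agents $j$ and $k$ are \emph{symmetric} if $\Delta_{S\cup j}=\Delta_{S\cup k}$ for all $S\subseteq N\setminus\{j,k\}$. A \emph{blame attribution method} $\Psi$ assigns a vector $\beta=\Psi(M,\pi)\in\mathbb R^n_{\ge0}$ to each instance.

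\subsection{Desirable Properties}\label{sec.properties}

The following properties are from~\cite{tsr}. Each is required on all instances, or on all pairs of instances that meet its premise. Primes refer to the second instance of a pair, and $w=1/(2^n-1)$.
\begin{itemize}
\item {\em Validity} ($\prop_V$): $\sum_i\beta_i\le\Delta$. {\em Efficiency} ($\prop_E$): $\sum_i\beta_i=\Delta$.
\item {\em Average efficiency} ($\prop_{AE}$): $\sum_i\beta_i=w\sum_S\Delta_S$.
\item {\em Symmetry} ($\prop_S$): symmetric agents get equal blame.
\item {\em Invariance} ($\prop_I$): $\beta_i=0$ for $i\notin C$.
\item {\em Performance monotonicity} ($\prop_{PerM}$): if $\pi,\pi'$ are policies of the same MMDP that differ only for agent $i$, and $J(\pi)\le J(\pi')$, then $\beta_i\ge\beta_i'$.
\item {\em c-Performance monotonicity} ($\prop_{cPerM}$): the same, required only when $C=C'$.
\item {\em c-Participation monotonicity} ($\prop_{cParM}$): for any two instances with $C=C'$, if $\Delta_S\ge\Delta'_S$ for all $S\ni j$, then $\beta_j\ge\beta_j'$.
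\item {\em Relative c-participation monotonicity} ($\prop_{RcParM}$): take any two instances with $C=C'$, and agents $j,k$ that are both in $C$ or both outside $C$. If $\Delta_{S\cup j}-\Delta_{S\cup k}\ge\Delta'_{S\cup j}-\Delta'_{S\cup k}$ for all $S\subseteq N\setminus\{j,k\}$, then $\beta_j-\beta_k\ge\beta'_j-\beta'_k$.
\end{itemize}
For $\epsilon\ge0$, the property $\epsilon$-$\prop$ has the same premise as $\prop$, but its conclusion may fail by an additive $\epsilon$.

We add three properties. Say that $(M^+,\pi^+)$ is an \emph{idle extension} of $(M,\pi)$ if: a) $M^+$ arises from $M$ by adding states and actions, keeping $\gamma$, $\sigma$, and the rewards and transitions of all old state-action pairs; b) $\pi^+$ equals $\pi$ on the old states; and c) every $\Delta_S$ is unchanged. The added options are then never used, and no group could gain by using them.
\begin{itemize}
\item {\em Independence of idle options} ($\prop_{IO}$): passing to an idle extension does not change $\beta$.
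\item {\em Weak c-performance monotonicity} ($\prop_{wPerM}$): $\prop_{cPerM}$, required only when $J(\pi)<J(\pi')$.
\item {\em $\omega$-Efficiency} ($\prop_{\omega E}$), for weights $\omega\in\mathbb R_{\ge0}^n$: $\sum_i\beta_i=\sum_{S\neq\emptyset}\omega_{|S|}\Delta_S$.
\end{itemize}
Every method computed from the numbers $\Delta_S$ satisfies $\prop_{IO}$. This includes Shapley value and Banzhaf index. Moreover,
\begin{equation}\label{eq.implications}
\prop_{cParM}\Rightarrow\prop_{cPerM}\Rightarrow\prop_{wPerM}
\qquad\text{and}\qquad
\prop_{cParM}\Rightarrow\prop_{IO}.
\end{equation}
The first implication follows from Eq.~\eqref{eq.shift}, and the last by applying $\prop_{cParM}$ in both directions. There is no converse: $\beta_i=\Delta-\Delta_i$ satisfies $\prop_{PerM}$ and $\prop_{IO}$, but not $\prop_{cParM}$.

\section{Game-Theoretic Characterizations of Blame Attribution}\label{sec.exact}

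This section derives blame attribution methods from performance monotonicity. Proofs are in Appendices~\ref{app.props}, \ref{app.main} and~\ref{app.full}.

\subsection{Average and Weighted Participation}

For $\omega\in\mathbb R^n_{\ge0}$, define \emph{weighted participation} $\Phi^\omega$ by $\Phi^\omega_i=0$ for $i\notin C$ and
\begin{equation}\label{eq.phi}
\Phi^\omega_i(M,\pi)=\sum_{S\ni i}\frac{\omega_{|S|}\,\Delta_S}{|S\cap C|}\qquad\text{for }i\in C.
\end{equation}
Let $\Omega=\sum_{S\ne\emptyset}\omega_{|S|}$. Average participation $\Psi_{AP}$ is the case $\omega=(w,\dots,w)$, in which $\Omega=1$ and $\prop_{\omega E}$ is $\prop_{AE}$. The result we improve is the following.

\begin{known}[{\cite[Theorem 2]{tsr}}]
The only method with $\prop_{AE}$, $\prop_S$, $\prop_I$, $\prop_{cParM}$ and $\prop_{RcParM}$ is $\Psi_{AP}$. This method also has $\prop_{cPerM}$ and $\prop_V$.
\end{known}

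The existence part extends easily to all weights.

\begin{proposition}\label{prop.exist}
$\Phi^\omega$ satisfies $\prop_{\omega E}$, $\prop_S$, $\prop_I$, $\prop_{cParM}$ and $\prop_{RcParM}$, and hence $\prop_{cPerM}$, $\prop_{wPerM}$ and $\prop_{IO}$. It satisfies $\prop_V$ if $\Omega\le1$.
\end{proposition}

Our first main result obtains uniqueness without assuming either form of participation monotonicity.

\begin{theorem}\label{thm.main}
For every $\omega\in\mathbb R^n_{\ge0}$, the only blame attribution method that satisfies $\prop_{\omega E}$ ($\omega$-efficiency), $\prop_S$ (symmetry), $\prop_I$ (invariance), $\prop_{wPerM}$ (weak c-performance monotonicity) and $\prop_{IO}$ (independence of idle options) is $\Phi^\omega$. In particular, $\prop_{AE}$, $\prop_S$, $\prop_I$, $\prop_{wPerM}$ and $\prop_{IO}$ characterize $\Psi_{AP}$.
\end{theorem}

Two other choices of weights are of interest. For $\omega=(1,0,\dots,0)$ we obtain a characterization of marginal contribution, $\beta_i=\Delta_i$. For $\omega=(0,\dots,0,1)$ we obtain the equal split of $\Delta$ among the pivotal agents. This method is efficient and has all the other properties in the theorem of~\cite{tsr}. So c-performance monotonicity does not force under-blaming. Under the properties of Theorem~\ref{thm.main}, however, an efficient method cannot distinguish between pivotal agents at all.

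\begin{proposition}\label{prop.indep}
If any one of $\prop_{AE}$, $\prop_S$, $\prop_I$, $\prop_{wPerM}$ and $\prop_{IO}$ is omitted, some method other than $\Psi_{AP}$ satisfies the other four.
\end{proposition}

\subsection{Methods with Arbitrary Total Blame}

With $\prop_{cPerM}$ in place of $\prop_{wPerM}$, no assumption on the total blame is needed. The total may be nonlinear, and it may depend on features of $M$ other than the numbers $\Delta_S$.

\begin{theorem}\label{thm.total}
Let $(M,\pi)$ have pivotal set $C\ne\emptyset$. There are an MMDP $M^+$, with one more state and two more actions per agent, and policies $\pi^T$ for $T\subseteq C$, such that $(M^+,\pi^\emptyset)$ is an idle extension of $(M,\pi)$ and every method $\Psi$ with $\prop_S$, $\prop_I$ and $\prop_{cPerM}$ satisfies
\begin{equation}\label{eq.inversion}
\Psi_i(M^+,\pi^\emptyset)=\sum_{T:\ i\in T\subseteq C}\frac{(-1)^{|T|-1}}{|T|}\sum_{j\in N}\Psi_j(M^+,\pi^T)\qquad\text{for all }i\in C.
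\end{equation}
Consequently, two methods with $\prop_S$, $\prop_I$, $\prop_{cPerM}$ and $\prop_{IO}$ that always assign the same total blame are identical.
\end{theorem}

The case $C=N=\{1,2\}$ shows the idea. Each agent is given an option to pass, which leaves the return unchanged. If agent~1 passes, the triple $(\Delta_1,\Delta_2,\Delta)$ becomes $(\Delta_1,\Delta/2,\Delta)$. If both pass, it becomes $(\Delta/2,\Delta/2,\Delta)$. Suppose that $\prop_{AE}$ holds. When both pass, symmetry gives each agent $\Delta/3$. Agent~2 keeps this blame when it stops passing, so $\prop_{AE}$ leaves $(\Delta_1+\Delta/2)/3$ to agent~1. Agent~1 keeps that amount when it also stops passing, and this is its average participation.

\subsection{Fully Performance-Monotonic Participation}

Efficiency, symmetry, invariance and $\prop_{PerM}$ are incompatible~\cite[Proposition 3]{tsr}. The conflict persists without symmetry, and for any requirement of positive total blame.

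\begin{proposition}\label{prop.imposs}
There is an instance with $\Delta=1$ on which every method with $\prop_I$ and $\prop_{PerM}$ assigns zero blame to all agents. In particular, no such method satisfies $\prop_{AE}$.
\end{proposition}

The obstruction comes from agents that are already best-responding. Call an instance \emph{regular} if $\Delta_j>0$ for every $j\in N$, and define
\[
\widetilde\Phi^\omega_i(M,\pi)=\ind{\Delta_i>0}\sum_{S\ni i}\frac{\omega_{|S|}\,\Delta_S}{|S|}.
\]

\begin{theorem}\label{thm.full}
For every $\omega\in\mathbb R^n_{\ge0}$, the only method that satisfies $\prop_S$, $\prop_I$, $\prop_{IO}$ and $\prop_{PerM}$ (performance monotonicity), and is $\omega$-efficient on regular instances, is $\widetilde\Phi^\omega$. It equals $\Phi^\omega$ on regular instances, and it satisfies $\prop_V$ if $\Omega\le1$.
\end{theorem}

The total blame is prescribed only on regular instances, but the method is determined on all instances.

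\section{Blame Attribution under Uncertainty}\label{sec.robust}

Suppose that blame is computed from an uncertainty set for $\pi$. Once we fix the set that is reported for each instance, this procedure is again a map from instances to $\mathbb R^n_{\ge0}$. By~\cite[Theorem 3]{tsr}, if the map is always within $\epsilon$ of $\Psi_{AP}$ in $L_1$ distance, then it satisfies the five original properties up to $2\epsilon$. We prove a converse in Appendix~\ref{app.robust}.

\subsection{Characterization Result}

\begin{theorem}\label{thm.robust}
Let $\omega\in\mathbb R^n_{\ge0}$ and $\epsilon\ge0$. If $\Psi$ satisfies $\epsilon$-$\prop_{\omega E}$, $\epsilon$-$\prop_I$, $\epsilon$-$\prop_{cParM}$ and $\epsilon$-$\prop_{RcParM}$, then on every instance
\[
\norm{\Psi(M,\pi)-\Phi^\omega(M,\pi)}\le(2n+3)\,\epsilon .
\]
If $\omega\ne0$, some method with these properties is at distance $(2n-1)\epsilon$ from $\Phi^\omega$ on some instance. That method satisfies $\prop_S$, $\prop_{cParM}$ and $\prop_{RcParM}$ exactly.
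\end{theorem}

The bound does not depend on the rewards, the discount factor or the weights. Although there are $2^n-1$ nonempty groups of agents, the average error per agent is at most $(2+3/n)\epsilon$.

\subsection{The Exact Case}

For $\epsilon=0$, Theorem~\ref{thm.robust} shows that symmetry can be deleted from the theorem of~\cite{tsr}. Together with Section~\ref{sec.exact}, this settles which of its hypotheses are needed.

\begin{corollary}\label{cor.minimal}
A subset of $\{\prop_{AE},\prop_S,\prop_I,\prop_{cParM},\prop_{RcParM}\}$ characterizes $\Psi_{AP}$ if and only if it contains $\prop_{AE}$, $\prop_I$, $\prop_{cParM}$, and at least one of $\prop_S$ and $\prop_{RcParM}$.
\end{corollary}

\section{Conclusion}

For symmetric and invariant methods that ignore idle options, c-performance monotonicity leaves a single design choice: the total amount of blame. Average participation corresponds to one such choice, and its original characterization is stable under additive errors. Several questions remain. a) Our proofs enlarge the MMDP, so they do not apply to classes with fixed action sets. b) Theorem~\ref{thm.total} gives at most one method for each total, but does not describe which nonlinear totals are feasible. c) The best constant in Theorem~\ref{thm.robust} lies between $2n-1$ and $2n+3$, and we have not determined it.

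\appendix

\section{List of Appendices}

\begin{itemize}
\item Appendix~\ref{app.table} compares the hypotheses of the characterization results.
\item Appendix~\ref{app.props} proves Propositions~\ref{prop.exist}, \ref{prop.indep} and~\ref{prop.imposs}.
\item Appendix~\ref{app.main} develops the main constructions and proves Theorems~\ref{thm.main} and~\ref{thm.total}.
\item Appendix~\ref{app.full} proves Theorem~\ref{thm.full}.
\item Appendix~\ref{app.robust} proves Theorem~\ref{thm.robust} and Corollary~\ref{cor.minimal}.
\end{itemize}

\section{Table of Methods and Properties}\label{app.table}

Each column lists what one result assumes and which method it identifies.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
& \cite[Theorem 2]{tsr} & Theorem~\ref{thm.main} & Theorem~\ref{thm.full} & Theorem~\ref{thm.robust}\\\hline
Total blame & $\prop_{AE}$ & $\prop_{\omega E}$ & $\prop_{\omega E}$ if regular & $\epsilon$-$\prop_{\omega E}$\\\hline
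$\prop_S$ & \checkmark & \checkmark & \checkmark & \\\hline
$\prop_I$ & \checkmark & \checkmark & \checkmark & up to $\epsilon$\\\hline
Monotonicity & $\prop_{cParM}$ & $\prop_{wPerM}$ & $\prop_{PerM}$ & $\epsilon$-$\prop_{cParM}$\\\hline
$\prop_{RcParM}$ & \checkmark & & & up to $\epsilon$\\\hline
$\prop_{IO}$ & implied & \checkmark & \checkmark & \\\hline
Method & $\Psi_{AP}$ & $\Phi^\omega$ & $\widetilde\Phi^\omega$ & $\Phi^\omega$, up to $(2n+3)\epsilon$\\\hline
\end{tabular}
\end{center}

\section{Proofs of the Propositions from Section~\ref{sec.exact}}\label{app.props}

A \emph{monotone game} is a function $G:2^N\to\mathbb R$ that is nondecreasing under inclusion and has $G(\emptyset)=0$. Every monotone game is the marginal inefficiency function of some instance~\cite[Lemma 4]{tsr}. To see this, let each agent choose $0$ or $1$ once, after which the process enters an absorbing state with zero reward. Pay $G(S)$ if $S$ is the set of agents that chose $1$, and let $\pi$ choose $0$ for everyone. We call this the \emph{one-step instance} of $G$.

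\subsection{Proof of Proposition~\ref{prop.exist}}

\begin{proof}
We check the properties in turn.
\begin{itemize}
\item \underline{$\prop_{\omega E}$ and $\prop_V$:} If $S\cap C\neq\emptyset$, the members of $S\cap C$ share exactly $\omega_{|S|}\Delta_S$. Otherwise $\Delta_S=0$. So the total is $\sum_{S\ne\emptyset}\omega_{|S|}\Delta_S\le\Omega\Delta$.
\item \underline{$\prop_S$:} Exchanging two symmetric agents preserves the function $S\mapsto\Delta_S$, and hence $C$. It therefore exchanges their blames without changing them.
\item \underline{$\prop_I$ and $\prop_{cParM}$:} Agents outside $C$ get zero. For fixed $C$, the blame of $j$ is a nonnegative combination of the numbers $\Delta_S$ with $S\ni j$.
\item \underline{$\prop_{RcParM}$:} The claim is trivial for $j,k\notin C$. For distinct $j,k\in C$, the sets containing both cancel, and
\begin{equation}\label{eq.diff}
\Phi^\omega_j-\Phi^\omega_k=\sum_{S\subseteq N\setminus\{j,k\}}\frac{\omega_{|S|+1}}{|S\cap C|+1}\big(\Delta_{S\cup j}-\Delta_{S\cup k}\big).
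\end{equation}
\end{itemize}
The other properties follow from \eqref{eq.implications}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.indep}}

\begin{proof}
We give five methods, and use \eqref{eq.implications} throughout. We also record properties needed for Corollary~\ref{cor.minimal}.
\begin{itemize}
\item[(a)] \underline{Without $\prop_{AE}$:} The zero method satisfies $\prop_S$, $\prop_I$, $\prop_{cParM}$ and $\prop_{RcParM}$.

\item[(b)] \underline{Without $\prop_I$:} Let $\beta_i=w\sum_{S\ni i}\Delta_S/|S|$. The previous proof, with $N$ in place of $C$, gives $\prop_{AE}$, $\prop_S$, $\prop_{cParM}$ and $\prop_{RcParM}$. When $\Delta>0$, this method blames non-pivotal agents, so it is not $\Psi_{AP}$.

\item[(c)] \underline{Without $\prop_S$:} For each $S$ that meets $C$, assign $w\Delta_S$ to the member of $S\cap C$ with the smallest index. This satisfies $\prop_{AE}$, $\prop_I$ and $\prop_{cParM}$. When $\Delta_S=\ind{S=N}$, only agent~1 is blamed, so the method is not $\Psi_{AP}$.

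\item[(d)] \underline{Without $\prop_{wPerM}$:} Let $\beta_i$ be $w$ times the sum, over $S\ni i$, of the Shapley value of $i$ in the game restricted to subsets of $S$. Efficiency of Shapley value gives $\prop_{AE}$. There are constants $p_0,\dots,p_{n-1}\ge0$ with
\[
\beta_i=\sum_{Q\subseteq N\setminus i}p_{|Q|}(\Delta_{Q\cup i}-\Delta_Q),
\]
and hence, for $j\neq k$,
\[
\beta_j-\beta_k=\sum_{Q\subseteq N\setminus\{j,k\}}(p_{|Q|}+p_{|Q|+1})(\Delta_{Q\cup j}-\Delta_{Q\cup k}).
\]
This gives $\prop_I$, $\prop_{IO}$, $\prop_S$ and $\prop_{RcParM}$. For $\Delta_S=\ind{1\in S}+t\,\ind{S\ne\emptyset}$, the blame of agent~2 tends to zero as $t\downarrow0$. Under $\Psi_{AP}$ it is at least $w/n$ for all $t>0$.

\item[(e)] \underline{Without $\prop_{IO}$:} Let $M_0$ be a one-step MMDP with actions $a_i\in\{0,1\}$ and reward $a_1+a_2$. Under every policy, $\Delta_S=\sum_{i\in S}\Delta_i$. Use $\beta_i=2^{n-1}w\Delta_i$ on $M_0$, and use $\Psi_{AP}$ on every other MMDP. The properties $\prop_{AE}$, $\prop_S$, $\prop_I$ and $\prop_{cPerM}$ concern one MMDP at a time, and they hold on each. At the policy of $M_0$ with $\Delta_1=1$ and $\Delta_2=1/2$, agent~1 gets $2\cdot2^{n-2}w$. Under $\Psi_{AP}$ it gets $\frac74\cdot2^{n-2}w$.\qedhere
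\end{itemize}
\end{proof}

\subsection{Proof of Proposition~\ref{prop.imposs}}

\begin{proof}
Take the one-step instance of $G(S)=\ind{S=N}$, and let agent $i$ alone switch to action $1$. The return stays $0$ because $n\ge2$. After the switch $\Delta'_S=\ind{S\supseteq N\setminus i}$, so $i$ is not pivotal and $\beta'_i=0$. The two returns are equal, so $\prop_{PerM}$ applies in both directions and gives $\beta_i=\beta_i'=0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm.main} and~\ref{thm.total}}\label{app.main}

We construct a cube of policies in which any set of pivotal agents can make themselves symmetric without changing the pivotal set. An alternating sum over this cube then isolates the blame of one agent.

\subsection{Background}

Fix an instance $(M,\pi)$ and write $J_0=J(\pi)$. The symbols $V_S$, $\Delta_S$ and $C$ refer to this instance. Suppose that for each $s\in\mathcal S$ and all disjoint $F,U\subseteq N$ with $F\cup U\ne\emptyset$ we are given a number
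\begin{equation}\label{eq.rho}
\rho(s,F,U)\le V_{F\cup U}(s).
\end{equation}
We build $M^+$ by adding an absorbing state $z$ with zero reward, and two actions, \emph{fix} and \emph{pass}, for each agent. At an old state $s$, let $F$ be the set of agents that fix and $U$ the set of agents that pass. If both sets are empty, $M^+$ behaves as $M$. Otherwise it pays $\rho(s,F,U)$ and moves to $z$.

For $T\subseteq N$, let $\pi^T$ be the following policy. At old states the agents in $T$ pass and the others follow $\pi$. At $z$ everyone passes. Thus $\pi^T$ and $\pi^{T\cup j}$ differ only for agent $j$. Put
\[
W_T(S)=\max_{\pi'_S}J(\pi_S',\pi^T_{-S}),
\]
computed in $M^+$. Then $J(\pi^T)=W_T(\emptyset)$, and the marginal inefficiencies of $(M^+,\pi^T)$ are $\Delta^T_S=W_T(S)-W_T(\emptyset)$.

\begin{lemma}\label{lem.extension}
If $T\subseteq S$, then $W_T(S)=J_0+\Delta_S$. If $T\not\subseteq S$, then
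\[
W_T(S)=\sum_s\sigma(s)\max\big\{\rho(s,F,U):\ F\subseteq S,\ U\setminus S=T\setminus S,\ F\cap U=\emptyset\big\}.
\]
In particular, $(M^+,\pi^\emptyset)$ is an idle extension of $(M,\pi)$.
\end{lemma}

\begin{proof}
If $T\subseteq S$, the agents outside $S$ follow $\pi$ at old states. Extend $V_S$ by $V_S(z)=0$. At an old state $s$, the old joint actions of $S$ have the same Bellman values as in $M$, and their maximum is $V_S(s)$. Any other joint action has $F\cup U\subseteq S$, so its value is $\rho(s,F,U)\le V_{F\cup U}(s)\le V_S(s)$. Hence $V_S$ solves the Bellman optimality equation of $S$ in $M^+$, and $W_T(S)=J_0+\Delta_S$.

If $T\not\subseteq S$, an agent outside $S$ passes at the first step, so only the first reward counts. At each initial state, $S$ can produce exactly the listed pairs $(F,U)$. The last claim is the case $T=\emptyset$.
\end{proof}

Every pair in the maximum has $F\cup U\subseteq S\cup T$. The pair $(F,U)=(S,T\setminus S)$ is always available, and it has $F\cup U=S\cup T$.

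\begin{lemma}\label{lem.cube}
Let $C\ne\emptyset$ and $\delta\ge0$. Put $\delta_T=\delta$ if $|T|$ is odd, and $\delta_T=0$ otherwise. One can choose $\rho$ satisfying \eqref{eq.rho} so that, for every $T\subseteq C$:
\begin{itemize}
\item[(i)] $J(\pi^T)=J_0-\delta_T$;
\item[(ii)] the pivotal set of $(M^+,\pi^T)$ is $C$;
\item[(iii)] any two members of $T$ are symmetric in $(M^+,\pi^T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
\rho(s,F,U)=\begin{cases}
\frac12\big(V_\emptyset(s)+V_C(s)\big)&\text{if }F\cap C\ne\emptyset\text{ and }C\subseteq F\cup U,\\
V_\emptyset(s)-\delta&\text{if }F\cap C=\emptyset\text{ and }|U\cap C|\text{ is odd},\\
V_\emptyset(s)&\text{otherwise}.
\end{cases}
\]
Condition \eqref{eq.rho} holds because $V_S$ is nondecreasing in $S$. Fix $T\subseteq C$ and apply Lemma~\ref{lem.extension}.

Suppose first that $S\cap C=\emptyset$. If $T=\emptyset$, then $W_T(S)=J_0+\Delta_S=J_0$. If $T\neq\emptyset$, every available pair has $F\cap C=\emptyset$ and $U\cap C=T$. In both cases $W_T(S)=J_0-\delta_T$. Taking $S=\emptyset$ proves (i).

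Suppose next that $S\cap C\ne\emptyset$ and $T\not\subseteq S$. If $C\subseteq S\cup T$, the pair $(S,T\setminus S)$ obtains the first value of $\rho$, which is the largest of the three at every state. Since $\Delta_C=\Delta$, this gives $W_T(S)=J_0+\Delta/2$. If $C\not\subseteq S\cup T$, no available pair falls in the first case, and $(S,T\setminus S)$ falls in the third. Then $W_T(S)=J_0$.

Altogether, $\Delta^T_S=0$ when $S\cap C=\emptyset$, and otherwise
\begin{equation}\label{eq.cubegame}
\Delta^T_S=\delta_T+\begin{cases}
\Delta_S&\text{if }T\subseteq S,\\
\Delta/2&\text{if }T\not\subseteq S\text{ and }C\subseteq S\cup T,\\
0&\text{if }T\not\subseteq S\text{ and }C\not\subseteq S\cup T.
\end{cases}
\end{equation}

Claim (ii) is clear for $T=\emptyset$, so let $T\ne\emptyset$. As $\Delta^T_S$ depends only on $S\cap C$, no agent outside $C$ is pivotal. Recall that $\Delta>0$. For $j\in T$,
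\[
\Delta^T_C=\delta_T+\Delta>\delta_T+\Delta/2\ge\Delta^T_{C\setminus j}.
\]
For $j\in C\setminus T$ and $S=C\setminus T$,
\[
\Delta^T_S=\delta_T+\Delta/2>\delta_T\ge\Delta^T_{S\setminus j}.
\]
So every member of $C$ is pivotal.

For (iii), take distinct $j,k\in T$ and $S\subseteq N\setminus\{j,k\}$. The sets $S\cup j$ and $S\cup k$ both meet $C$, neither contains $T$, and they have the same union with $T$. Eq.~\eqref{eq.cubegame} gives them the same value.
\end{proof}

\begin{lemma}\label{lem.identity}
Let $B\subseteq N$, $i\in B$ and $\mathcal T=\{T: i\in T\subseteq B\}$. Given vectors $x^T\in\mathbb R^N$ for $T\in\mathcal T$, define
\[
X_T=\sum_{j\in B}x^T_j,\qquad
d_{T,j}=x^T_j-x_j^{T\cup j},\qquad
g_T=\frac1{|T|}\sum_{j\in T}x_j^T-\frac1{|T|-1}\sum_{j\in T\setminus i}x^T_j,
\]
where $j\in B\setminus T$ in $d_{T,j}$ and $|T|\ge2$ in $g_T$. Then
\[
x_i^{\{i\}}=\sum_{T\in\mathcal T}\frac{(-1)^{|T|-1}}{|T|}X_T
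+\sum_{T\in\mathcal T}\frac{(-1)^{|T|}}{|T|}\sum_{j\in B\setminus T}d_{T,j}
+\sum_{T\in\mathcal T,\ |T|\ge2}(-1)^{|T|}g_T.
\]
\end{lemma}

\begin{proof}
The first two sums add up to
\[
\sum_{T\in\mathcal T}\frac{(-1)^{|T|-1}}{|T|}\Big(\sum_{j\in T}x_j^T+\sum_{j\in B\setminus T}x_j^{T\cup j}\Big).
\]
Reindex the terms $x_j^{T\cup j}$ by $T'=T\cup j$ and $j\in T'\setminus i$. Their coefficient is $-(-1)^{|T'|-1}/(|T'|-1)$. The expression therefore equals $x_i^{\{i\}}+\sum_{|T|\ge2}(-1)^{|T|-1}g_T$, and the third sum cancels all but the first term.
\end{proof}

Note that $g_T=0$ whenever $x^T$ is constant on $T$.

\subsection{Proof of Theorem~\ref{thm.main}}

\begin{proof}
Proposition~\ref{prop.exist} shows that $\Phi^\omega$ has the five properties. Let $\Psi$ have them too, fix $(M,\pi)$, and put $x=\Psi(M,\pi)-\Phi^\omega(M,\pi)$. By $\prop_I$, $x$ vanishes outside $C$, so we may assume $C\ne\emptyset$.

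Take $\delta>0$ and the construction of Lemma~\ref{lem.cube}. For $T\subseteq C$, let
\[
x^T=\Psi(M^+,\pi^T)-\Phi^\omega(M^+,\pi^T).
\]
By $\prop_{IO}$, $x^\emptyset=x$. By (ii), $\prop_I$ and $\prop_{\omega E}$, we have $\sum_{j\in C}x_j^T=0$. By (iii) and $\prop_S$, the vector $x^T$ is constant on $T$.

Let $T\subseteq C$ and $j\in C\setminus T$. The policies $\pi^T$ and $\pi^{T\cup j}$ differ only for $j$ and have the same pivotal set. By (i), the one indexed by a set of odd size has strictly lower return. So $\prop_{wPerM}$ gives
\[
(-1)^{|T|}\big(\Psi_j(M^+,\pi^T)-\Psi_j(M^+,\pi^{T\cup j})\big)\le0.
\]
By Eqs.~\eqref{eq.shift} and~\eqref{eq.phi}, the values of $\Phi^\omega_j$ at these two policies differ by at most $\Omega\delta$. Hence
\begin{equation}\label{eq.edge}
(-1)^{|T|}\big(x_j^T-x_j^{T\cup j}\big)\le\Omega\delta .
\end{equation}

Fix $i\in C$ and apply Lemma~\ref{lem.identity} with $B=C$. The first and third sums vanish. The second has at most $n2^n$ terms, each at most $\Omega\delta$ by \eqref{eq.edge}. Using \eqref{eq.edge} again with $T=\emptyset$, we get
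\[
x_i\le x_i^{\{i\}}+\Omega\delta\le(n2^n+1)\,\Omega\delta .
\]
The vector $x$ does not depend on $\delta$, so $x_i\le0$ for every $i\in C$. These numbers sum to zero, and therefore $x=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.total}}

\begin{proof}
Use Lemma~\ref{lem.cube} with $\delta=0$, and let $x^T=\Psi(M^+,\pi^T)$ for $T\subseteq C$. All these policies have the same return and the same pivotal set. Applying $\prop_{cPerM}$ in both directions gives $x^T_j=x_j^{T\cup j}$ for $j\in C\setminus T$. In particular, $x_i^\emptyset=x_i^{\{i\}}$. By $\prop_S$, $x^T$ is constant on $T$, and by $\prop_I$ it vanishes outside $C$. Lemma~\ref{lem.identity} with $B=C$ now reduces to Eq.~\eqref{eq.inversion}.

Under $\prop_{IO}$, the left side of Eq.~\eqref{eq.inversion} is $\Psi_i(M,\pi)$. The right side involves only total blame, on instances that do not depend on $\Psi$. Non-pivotal agents get zero, so the last claim follows.
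\end{proof}

\section{Proof of Theorem~\ref{thm.full}}\label{app.full}

\begin{proof}
We first check the properties of $\widetilde\Phi^\omega$ and then prove uniqueness.

\medskip\noindent\textbf{First Part.}
The formula depends only on the numbers $\Delta_S$ and commutes with relabeling the agents. This gives $\prop_{IO}$ and $\prop_S$. A non-pivotal agent has $\Delta_i=0$, which gives $\prop_I$. If agent $i$ changes its policy without lowering the return, then by Eq.~\eqref{eq.shift} no $\Delta_S$ with $S\ni i$ increases. So neither of the two nonnegative factors of $\widetilde\Phi^\omega_i$ increases, which gives $\prop_{PerM}$.

Since $\Delta_i>0$ implies $i\in C$, and $|S|\ge|S\cap C|$, we have $\widetilde\Phi^\omega_i\le\Phi_i^\omega$. On regular instances $C=N$ and equality holds. The claims on total blame follow from Proposition~\ref{prop.exist}.

\medskip\noindent\textbf{Second Part.}
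Let $\Psi$ have the stated properties, and fix $(M,\pi)$ and $i$. We use the extension of Appendix~\ref{app.main} with two choices of $\rho$, both of which satisfy \eqref{eq.rho}.

Suppose that $\Delta_i=0$. Take $\rho(s,F,U)=V_{F\cup U}(s)$. Lemma~\ref{lem.extension} gives $W_{\{i\}}(S)=J_0+\Delta_{S\cup i}$ for every $S$. Hence $J(\pi^{\{i\}})=J_0$, and $i$ is not pivotal in $(M^+,\pi^{\{i\}})$. By $\prop_{IO}$, $\prop_{PerM}$ and $\prop_I$, in this order,
\[
\Psi_i(M,\pi)=\Psi_i(M^+,\pi^\emptyset)=\Psi_i(M^+,\pi^{\{i\}})=0=\widetilde\Phi^\omega_i(M,\pi).
\]

Suppose that $\Delta_i>0$. Take $\rho(s,F,U)=V_{F\cup U}(s)$ if $F\neq\emptyset$, and $\rho(s,\emptyset,U)=V_\emptyset(s)$. For every $T\subseteq N$, Lemma~\ref{lem.extension} gives
\[
J(\pi^T)=J_0\qquad\text{and}\qquad\Delta_S^T=\Delta_{S\cup T}\quad\text{for }S\ne\emptyset.
\]
So the members of $T$ are symmetric in $(M^+,\pi^T)$. If $i\in T$, this instance is regular, because $\Delta^T_j\ge\Delta_i>0$ for all $j$.

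Apply Lemma~\ref{lem.identity} with $B=N$ to $x^T=\Psi(M^+,\pi^T)-\widetilde\Phi^\omega(M^+,\pi^T)$. For $T\ni i$ we have $X_T=0$ by regularity, $d_{T,j}=0$ by $\prop_{PerM}$, and $g_T=0$ by $\prop_S$. Thus $x_i^{\{i\}}=0$. Then $\prop_{PerM}$ gives $x_i^\emptyset=0$, and $\prop_{IO}$ gives $\Psi_i(M,\pi)=\widetilde\Phi^\omega_i(M,\pi)$.
\end{proof}

\section{Proofs of the Results from Section~\ref{sec.robust}}\label{app.robust}

\subsection{Proof of Theorem~\ref{thm.robust}}

\begin{proof}
The first part proves the upper bound and the second gives the example. For the upper bound, we show that the error is bounded by some constant, and then remove this constant with a long telescoping sum.

\medskip\noindent\textbf{First Part.}
Let $e=\Psi-\Phi^\omega$. If no agent is pivotal, then $\Phi^\omega=0$ and $\norm e\le\epsilon$ by $\epsilon$-$\prop_{\omega E}$. Now fix $C\neq\emptyset$. All instances in this part have pivotal set $C$.

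By Proposition~\ref{prop.exist}, $\Phi^\omega$ satisfies the four properties exactly. Applying each monotonicity property in both directions, we obtain:
\begin{itemize}
\item[(E1)] $0\le e_j\le\epsilon$ for $j\notin C$, and $\big|\sum_{j\in C}e_j\big|\le(n-|C|+1)\epsilon$.
\item[(E2)] If two instances agree on $\Delta_S$ for all $S\ni j$, their values of $e_j$ differ by at most $\epsilon$.
\item[(E3)] If $j,k\in C$ and two instances agree on $\Delta_{S\cup j}-\Delta_{S\cup k}$ for all $S\subseteq N\setminus\{j,k\}$, their values of $e_j-e_k$ differ by at most $\epsilon$.
\end{itemize}

Fix $t>0$, and let $b$ be the value of $e$ at the one-step instance of the game $t\,\ind{S\cap C\ne\emptyset}$. Blame is nonnegative, so at this instance $\norm{\Phi^\omega}\le\Omega t$ and $\norm\Psi\le\Omega t+\epsilon$. Hence
\begin{equation}\label{eq.b}
\norm b\le\epsilon+2\Omega t.
\end{equation}
Put $f=e-b$. Then (E2) and (E3) also hold for $f$. At the instance that defines $b$, we have $f=0$ and all members of $C$ are symmetric. Comparing with that instance through (E3) gives:
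\begin{itemize}
\item[(E4)] If $j,k\in C$ are symmetric in an instance, then $|f_j-f_k|\le\epsilon$ there.
\end{itemize}

\emph{Step 1: there is $K<\infty$ such that $|f_i|\le K$ for all $i\in C$ and all instances.}
Given $(M,\pi)$, use Lemma~\ref{lem.cube} with $\delta=0$. Apply Lemma~\ref{lem.identity} with $B=C$ to $x^T=f(M^+,\pi^T)$. We have $|X_T|\le n\epsilon+\norm b$ by (E1). We have $|d_{T,j}|\le\epsilon$ by Eq.~\eqref{eq.shift} and (E2), and $|g_T|\le\epsilon$ by (E4). So $|x_i^{\{i\}}|$ is bounded in terms of $n$, $\epsilon$ and $\norm b$ only. Finally, $\Delta^{\{i\}}_S=\Delta_S$ for $S\ni i$, so $|f_i(M,\pi)-x_i^{\{i\}}|\le\epsilon$ by (E2).

\emph{Step 2: $|f_j-f_k|\le4\epsilon$ for all $j,k\in C$ and all instances.}
Fix $(M,\pi)$, distinct $j,k\in C$ and an integer $L\ge1$. For $0\le l\le L$ and $Q\subseteq C\setminus\{j,k\}$, put
\[
u_l(Q)=l\,\Delta_{Q\cup j}+(L-l)\,\Delta_{Q\cup k}.
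\]
Each $u_l$ is nondecreasing in $Q$ and takes values in $[0,L\Delta]$. For $0\le l,m\le L$, and with $Q=(S\cap C)\setminus\{j,k\}$, define
\[
G_{l,m}(S)=\begin{cases}
0&\text{if }S\cap C=\emptyset,\\
1&\text{if }S\cap C\ne\emptyset\text{ and }j,k\notin S,\\
1+u_l(Q)&\text{if }j\in S\text{ and }k\notin S,\\
1+u_m(Q)&\text{if }k\in S\text{ and }j\notin S,\\
1+L\Delta&\text{if }j,k\in S.
\end{cases}
\]
This is a monotone game. It depends only on $S\cap C$ and is positive on each singleton of $C$, so its pivotal set is $C$. Let $f^{l,m}$ be the value of $f$ at its one-step instance. We use three facts.
\begin{itemize}
\item For $S\subseteq N\setminus\{j,k\}$, we have $G_{l+1,l}(S\cup j)-G_{l+1,l}(S\cup k)=\Delta_{S\cup j}-\Delta_{S\cup k}$.
\item On sets containing $j$, $G_{l,m}$ does not depend on $m$. On sets containing $k$, it does not depend on $l$.
\item Agents $j$ and $k$ are symmetric in $G_{l,l}$.
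\end{itemize}
For $0\le l<L$, we apply (E3), then (E2) twice, and then (E4):
\begin{align*}
f_j(M,\pi)-f_k(M,\pi)&\le f_j^{l+1,l}-f_k^{l+1,l}+\epsilon\\
&\le f_j^{l+1,l+1}-f_k^{l,l}+3\epsilon\\
&\le f_j^{l+1,l+1}-f_j^{l,l}+4\epsilon .
\end{align*}
Averaging over $l$ and using Step 1,
\[
f_j(M,\pi)-f_k(M,\pi)\le\frac{f_j^{L,L}-f_j^{0,0}}L+4\epsilon\le\frac{2K}L+4\epsilon .
\]
The claim follows by letting $L\to\infty$ and exchanging $j$ and $k$.

\emph{Step 3: summing the errors.}
At any instance, the numbers $f_j$ with $j\in C$ lie in an interval of length $4\epsilon$. Their standard deviation is therefore at most $2\epsilon$, and so is their mean absolute deviation from their mean. By (E1),
\[
\sum_{j\in C}|f_j|\le2|C|\epsilon+\Big|\sum_{j\in C}f_j\Big|\le2|C|\epsilon+(n-|C|+1)\epsilon+\norm b .
\]
Using (E1) again and then \eqref{eq.b},
\[
\norm e\le\sum_{j\in C}|f_j|+\norm b+(n-|C|)\epsilon\le(2n+1)\epsilon+2\norm b\le(2n+3)\epsilon+4\Omega t.
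\]
Since $e$ does not depend on $t$, letting $t\downarrow0$ proves the upper bound.

\medskip\noindent\textbf{Second Part.}
Let $\omega\ne0$ and $\lambda=\sum_{S\ni1}\omega_{|S|}>0$. When $C=\{i\}$, we have $\Phi^\omega_i=\lambda\Delta$. On such instances put $\tau=\min\{\epsilon,\lambda\Delta/n\}$ and
\[
\Psi_i=\lambda\Delta-n\tau=\max\{\lambda\Delta-n\epsilon,0\},\qquad\Psi_j=\tau\quad\text{for }j\ne i.
\]
On all other instances put $\Psi=\Phi^\omega$. The properties in question only compare instances with equal pivotal sets, so it suffices to check them for $C=\{i\}$.

The total blame is $\lambda\Delta-\tau$, and $0\le\tau\le\epsilon$. This gives $\epsilon$-$\prop_{\omega E}$ and $\epsilon$-$\prop_I$. Every coordinate is nondecreasing in $\Delta$, and the premise of $\prop_{cParM}$ includes $\Delta\ge\Delta'$. This gives $\prop_{cParM}$. Two distinct agents to whom $\prop_S$ or $\prop_{RcParM}$ applies are both non-pivotal and get equal blame, so these properties hold too. Finally, $\norm{\Psi-\Phi^\omega}=(2n-1)\tau$, which equals $(2n-1)\epsilon$ once $\Delta\ge n\epsilon/\lambda$.
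\end{proof}

\subsection{Proof of Corollary~\ref{cor.minimal}}

\begin{proof}
Assume $\prop_{AE}$, $\prop_I$ and $\prop_{cParM}$. With $\prop_S$, uniqueness follows from \eqref{eq.implications} and Theorem~\ref{thm.main}. With $\prop_{RcParM}$, it follows from Theorem~\ref{thm.robust} for $\epsilon=0$.

For the converse, use the methods in the proof of Proposition~\ref{prop.indep}. A subset that omits $\prop_{AE}$, $\prop_I$ or $\prop_{cParM}$ is satisfied by method (a), (b) or (d), respectively. A subset that omits both $\prop_S$ and $\prop_{RcParM}$ is satisfied by method (c). None of these methods is $\Psi_{AP}$.
\end{proof}

\end{document}
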